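\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Guidance Is an Exact Denoiser:\\ Uniform Improvement for General Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Jiao proved that classifier-free guidance (CFG) lowers the expected reciprocal of the classifier probability. They left open whether guidance can improve the logarithmic metric behind the Inception Score, and whether an adaptive method can make the gains uniform. We obtain both by adapting the noise level instead of the guidance weight.
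The starting point is that CFG is the exact time reversal of a forward process. This process starts from the tilted law $\propto p(x\,|\,c)\,p(c\,|\,x)^w$ and is stopped by a Poisson clock whose rate is a multiple of the squared score difference.
Re-noising an unguided sample until the clock rings, and running plain CFG from there, increases the classifier probability in the sense of stochastic dominance. This holds for every $w>0$ and every data distribution with a finite second moment, and repeating the step converges to the tilted law. No bounded, continuous rule for adapting the weight within one pass has such a guarantee.
A variant with two clocks emits unweighted samples whose intensity is exactly the tilted law, at an expected cost of two passes. We bound its variance by the cost of the best correction to CFG, which the sampler does not need to know.
\end{abstract}

\section{Introduction}

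A score-based diffusion model adds noise to data through a forward process and generates samples by reversing that process \citep{song2021}. With exact scores, the reversal is exact. Conditional generation, however, almost always uses guidance \citep{dhariwal2021,ho2021}, which adds $w$ times the difference between the conditional and unconditional scores to the reverse dynamics.

Guidance was designed with the \emph{tilted law}, proportional to $p(x\,|\,c)\,p(c\,|\,x)^w$, in mind. This law improves every increasing function of the classifier probability $p(c\,|\,x)$. But the guided sampler does not reverse the forward process of the tilted law, and it produces a different distribution \citep{bradley2024,chidambaram2024}.

\subsection{Motivation}

\citet{li2025} found a guarantee that survives for general data. The reciprocal of the classifier probability is a martingale of the unguided sampler, and guidance lowers its mean. They also observed that guidance makes some samples worse, and they proposed two directions. One is to replace the reciprocal by the logarithm, as in the Inception Score. The other is to design adaptive guidance with more uniform gains. This leads to the question studied here: \emph{can guidance, using only the two score functions, improve every monotone measure of classifier probability on every data distribution?}

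\subsection{Our Contributions}

The answer is yes, and the guided dynamics need not be changed. It suffices to start them at the right random noise level.

\begin{itemize}
\item \emph{Exactness} (Theorem~\ref{thm:exact}). CFG is the exact posterior sampler for the tilted law under a randomly stopped forward process. Hence re-noising followed by CFG preserves the tilted law, with no importance weights and no accept/reject step.
\item \emph{Uniform improvement} (Theorem~\ref{thm:main}). Starting from an unguided sample, any number of these rounds reduces the probability that the classifier probability falls below $u$, for all $u$ at once. In particular the logarithmic metric improves. Adapting the weight within a single pass cannot achieve this (Proposition~\ref{prop:onepass}).
\item \emph{Efficiency} (Theorem~\ref{thm:tour}). A two-clock version samples the tilted law with total variation error $(4\cR+3)/n$ in $2n$ expected passes. Here $\cR$ is the least cost of any drift correction that turns CFG into an exact sampler. On $d$ independent copies of the example of \citet{li2025} we get $\cR=O(d)$, whereas selecting among guided samples needs $e^{\Omega(d)}$ of them.
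\end{itemize}

\paragraph{Comparison with prior works:}
\citet{wu2024} prove improvement of each sample for Gaussian mixtures under conditions on the means. For general data, \citet{jiao2025} extend the reciprocal guarantee to rewards, one reward at a time, and \citet{azangulov2025} study the log classifier probability along guided paths. These general results do not give stochastic dominance over unguided sampling.

The rate of our clock is the Feynman--Kac potential of \citet{skreta2025}, who use it to weight a population of particles. See \citet{jiang2026} for a related formula for the ODE, and \citet{strasman2026} for guarantees on particle methods. \citet{he2025} remove the bias of CFG by Metropolis swaps among many replicas. The closest algorithm to our one-clock sampler is that of \citet{moufad2025}. It alternates noising to a \emph{fixed} level with guided denoising, and is biased at a fixed positive level. Our random level removes the bias exactly.

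Several tools come from elsewhere. Time reversal of killed Markov processes goes back to \citet{nagasawa1964}. The two-clock sampler adapts non-reversible simulated tempering and its regenerative tours \citep{biron2023}. That work computes the tour variance assuming perfect mixing of the potential at every level, and Theorem~\ref{thm:tour} needs no such assumption. Backtracking to repair approximate values is due to \citet{sinclair1989}, and was brought to guided generation by \citet{rohatgi2025}. Our variance bound is a version of Thomson's principle \citep{doyle1984}.

\paragraph{Organization.}
Section~\ref{sec:background} sets up the notation. Section~\ref{sec:main} describes the sampler, states the results and proves the first two theorems. Section~\ref{sec:analysis} contains the remaining proofs, and Section~\ref{sec:discussion} discusses limitations. Score errors, discretization and tuning are treated in Appendix~\ref{app:robust}.

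\section{Background}\label{sec:background}

Let $X_0\in\mathbb{R}^d$ be a data point with label $C$. Fix a class $c$ with prior probability $\pi=\PP(C=c)>0$ and a guidance weight $w>0$. The only standing assumption is $\E\|X_0\|^2<\infty$. We write $\mu(f)=\int f\,\dd\mu$ and $x^{\pm}=\max(\pm x,0)$.

\subsection{Diffusion models}

We work in continuous time. In the notation of \citet{li2025}, the forward process satisfies $X_{1-t}\,|\,X_0\sim\mathcal N(\sqrt t X_0,(1-t)I)$. We index it by the signal-to-noise ratio $s=t/(1-t)$, called the \emph{level}, and put $y_s=\sqrt t X_{1-t}/(1-t)$. Then
\[
y_s=sX_0+\widetilde B_s
\]
for a Brownian motion $\widetilde B$ independent of $(X_0,C)$; see \citet{montanari2023}. Adding noise means decreasing $s$. The forward process from $(s,y)$ is the Brownian bridge to the point $(0,0)$, which represents pure noise. Sampling stops at an arbitrary level $T<\infty$, that is, at any $t<1$.

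Define the denoisers $m_s(y)=\E[X_0\,|\,y_s=y]$ and $m^c_s(y)=\E[X_0\,|\,y_s=y,C=c]$. Let $Q$ be the law of the path $(y_s)$ given $C=c$, with marginals $q_s$. It is the law of the unguided sampler
\[
\dd y_s=m^c_s(y_s)\,\dd s+\dd B_s,\qquad y_0=0 .
\]

\subsection{Guidance}

The classifier probability is $h_s(y)=\PP(C=c\,|\,y_s=y)$, with $h_0=\pi$. The score difference is $g_s=\nabla\log h_s=m^c_s-m_s$. In these coordinates the guided SDE of \citet{li2025} reads
\begin{equation}\label{eq:cfg}
\dd y_s=m^w_s(y_s)\,\dd s+\dd B^w_s,\qquad m^w_s:=m^c_s+wg_s .
\end{equation}
We call this CFG and write $P^w$ for its law from $y_0=0$. The tilted law at level $s$ is
\[
r_s:=\cZ_s^{-1}(h_s/\pi)^w q_s,\qquad \cZ_s:=q_s\big((h_s/\pi)^w\big).
\]
We abbreviate $q_T,r_T,h_T$ to $q,r,h$, and omit the argument $y_s$ along a path. Finally, set
\begin{equation}\label{eq:V}
V_s(y):=\frac{w(w+1)}{2}\,\|g_s(y)\|^2 .
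\end{equation}

The next lemma collects known facts: the reciprocal martingale of \citet{li2025}, and the formula of \citet{skreta2025} on path space. Section~\ref{sec:prelim} proves it under our assumption.

\begin{lemma}\label{lem:mart}
Under $Q$ we have $\dd h_s^{-1}=-h_s^{-1}g_s\cdot\dd B_s$ and $\E_Q h_s^{-1}=\pi^{-1}$. The process
\begin{equation}\label{eq:Z}
Z_s:=(h_s/\pi)^w\exp\Big(-\int_0^sV_u\,\dd u\Big)
\end{equation}
is a bounded positive martingale. From any starting point $(s,y)$, CFG has density $Z_T/Z_s$ with respect to the unguided sampler. Both $Q$ and $P^w$ are equivalent to Wiener measure on $[0,T]$, and
\begin{equation}\label{eq:logZ}
0\le\log\cZ_s=\int_0^s r_u(V_u)\,\dd u\le w\log(1/\pi).
\end{equation}
\end{lemma}

\section{Main results}\label{sec:main}

\paragraph{The sampler.}
Fix a function $\lambda:[0,T]\to[0,\infty)$ with $\Lambda:=\int_0^T\lambda_s\,\dd s<\infty$, and let $U_s(y):=V_s(y)-\lambda_s$. A single trajectory moves through the levels at unit speed, alternating between two kinds of \emph{legs}.
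\begin{itemize}
\item \emph{Noising.} Follow the forward process until a Poisson clock of rate $U_s^+(y_s)$ rings, or until level $0$ is reached.
\item \emph{Denoising.} Follow CFG until a Poisson clock of rate $U_s^-(y_s)$ rings, or until level $T$ is reached.
\end{itemize}
Each leg uses fresh randomness. Only the two denoisers are evaluated.

A \emph{round} starts by noising a sample at level $T$ and ends at the next visit to level $T$. Let $K$ be its Markov kernel. A denoising leg reaches $T$ with probability at least $e^{-\Lambda}$, so a round has finitely many legs. The choice $\lambda=0$ needs no tuning: a round re-noises until a clock of rate $V$ rings, then runs CFG to the end.

\begin{theorem}[CFG is an exact denoiser]\label{thm:exact}
Draw $y_T$ from the tilted law $r$ and run the forward process. Let $\sigma$ be the level at which a clock of rate $V_s(y_s)$ first rings, with $\sigma=0$ if it never rings. Given $(\sigma,y_\sigma)$, the path $(y_s)_{\sigma\le s\le T}$ has exactly the law of CFG started at $(\sigma,y_\sigma)$. Moreover, for every $\lambda$, the kernel $K$ is reversible with respect to $r$.
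\end{theorem}

Thus the whole bias of CFG comes from its initialization. Ordinary CFG always starts at $\sigma=0$, so it samples the tilted law conditioned on the clock not ringing.

\begin{theorem}[Uniform improvement]\label{thm:main}
Let $Y^{(0)}\sim q$ be an unguided sample, and let $Y^{(n)}\sim qK^n$ be the result of $n\ge1$ rounds, with any $\lambda$.
\begin{enumerate}
\item[(a)] For every $u\in(0,1)$,
\[
\PP\big(h(Y^{(n)})\le u\big)\le\PP\big(h(Y^{(0)})\le u\big).
\]
The inequality is strict unless the right side is $0$ or $1$.
\item[(b)] The logarithmic metric satisfies
\[
\E\log h(Y^{(n)})-\E\log h(Y^{(0)})\ge\frac1w\,\KL(qK^n\,\|\,q).
\]
\item[(c)] $\TV(qK^n,r)\to0$ as $n\to\infty$.
\item[(d)] Let $\lambda=0$ and $V\le\kappa$. Suppose $r$ satisfies the log-Sobolev inequality $\KL(\nu\|r)\le\frac{C_{\mathsf{LS}}}{2}\,\nu(\|\nabla\log\frac{\dd\nu}{\dd r}\|^2)$. Then
\[
\KL(qK^n\,\|\,r)\le w\log(1/\pi)\,\exp\Big(-\frac{n}{e(1+\kappa C_{\mathsf{LS}})}\Big).
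\]
\end{enumerate}
\end{theorem}

Part (a) says that one round improves every quantile of the classifier probability. It therefore improves the reciprocal, the logarithm, the mean and the accuracy at every threshold. Equivalently, the two outputs admit a coupling in which no sample gets worse. We do not claim that this coupling is the one given by a shared random seed. Part (b) says that any departure from the true conditional law is matched by a gain in the logarithmic metric.

Dominance alone could also be obtained by scoring two samples with a classifier and keeping the better one. Here it comes from guidance itself, and Section~\ref{sec:examples} shows that selection can be exponentially slower at reaching $r$.

It is natural to try instead to adapt the weight within one pass. A \emph{weight rule} replaces $w$ in \eqref{eq:cfg} by $w_s\in[0,\bar w]$, a measurable function of $s\ge0$ and of the history $(y_u,m_u(y_u),m^c_u(y_u),h_u(y_u))_{u\le s}$. We require that for each $s$ it is continuous in the history, in the uniform norm, and that it does not depend on $T$.

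\begin{proposition}\label{prop:onepass}
Suppose a weight rule is active on some finitely supported distribution with $0<\PP(C=c\,|\,X_0)<1$, meaning that $\int_0^\infty w_s\|g_s\|^2\dd s>0$ with positive probability. Then on another finitely supported distribution the rule gives a strictly smaller $\E\log h_T(y_T)$ than unguided sampling, for all large $T$.
\end{proposition}

The positive results rest on a symmetry, proved in Section~\ref{sec:reversal}. A \emph{tour} starts by denoising from $(0,0)$ and ends at the first return to level $0$. It \emph{emits} its current position at each visit to level $T$. Let $K_0$ be the sub-Markov kernel of a round that is killed if it reaches level $0$. Put
\[
z_s:=\cZ_s\,e^{-\int_0^s\lambda_u\dd u},\qquad \mu_s:=z_sr_s .
\]
The \emph{intensity} of a random collection of points is the measure giving the expected number of points in each set.

\begin{lemma}\label{lem:reversal}
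The kernels $K$ and $K_0$ are reversible with respect to $r$. A tour is almost surely finite, and its emitted samples have intensity $\mu_T$. For $0<s<T$, its crossings of level $s$ in each direction have intensity $\mu_s$.
\end{lemma}

The idea is as follows. The tilt $h_s^w$ is a convex function of the martingale $h_s^{-1}$, so it grows on average, at the rate $V_s\ge0$. CFG reproduces the martingale factor $Z$ of the tilt and misses the growth factor $e^{\int V}$. A single trajectory cannot create mass. But growth in one direction of time is killing in the other, and killing can be simulated by a clock.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The forward process does not depend on the data. So when it starts from $r$, its path has law $\cZ_T^{-1}(h_T/\pi)^wQ$. Let $F\ge0$ be a function of $(y_u)_{s\le u\le T}$. By \eqref{eq:Z} and Lemma~\ref{lem:mart}, for $s>0$,
\begin{align*}
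\E[F;\,\sigma\in\dd s]
&=\cZ_T^{-1}\,\E_Q\big[(h_T/\pi)^w\,V_s\,e^{-\int_s^TV}F\big]\dd s\\
&=\cZ_T^{-1}\,\E_Q\big[(h_s/\pi)^w\,V_s\,(Z_T/Z_s)\,F\big]\dd s\\
&=\cZ_T^{-1}\,\E_Q\big[(h_s/\pi)^w\,V_s\,\E^{\mathsf{CFG}}_{s,y_s}[F]\big]\dd s .
\end{align*}
Likewise $\E[F;\,\sigma=0]=\cZ_T^{-1}\E_Q[Z_TF]=\cZ_T^{-1}\E_{P^w}F$. These identities give the stated conditional law. Reversibility is part of Lemma~\ref{lem:reversal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the law of $y_T$ under $P^w$. The laws $\rho$, $q$ and $r$ are all equivalent to Lebesgue measure. Let $\alpha(x)$ be the probability that noising from $(T,x)$ reaches level $0$ without a ring. It is positive for almost every $x$, because $\int_0^TV<\infty$ almost surely. Considering rounds with no ring gives
\begin{equation}\label{eq:minor}
K(x,\cdot)\ge\alpha(x)\,e^{-\Lambda}\rho .
\end{equation}

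(a) The density $\xi:=\dd q/\dd r=\cZ_T(\pi/h)^w$ is a decreasing function of $h$. Hence $E:=\{h\le u\}=\{\xi\ge\xi_u\}$ for a constant $\xi_u$. Since $rK^n=r$,
\[
qK^n(E)-q(E)=\int(\xi-\xi_u)\,(K^n\one_E-\one_E)\,\dd r .
\]
The integrand is nonpositive both on $E$ and on its complement. If $0<q(E)<1$, then $K^n\one_E>0$ almost everywhere by \eqref{eq:minor}. The integrand is then negative almost everywhere on the complement.

(b) Jensen's inequality and Lemma~\ref{lem:mart} give $q(\log h^{-1})\le\log(1/\pi)$. By (a), $\log h$ is also integrable under $\nu:=qK^n$. We have
\[
\KL(\nu\|r)=\KL(\nu\|q)+\log\cZ_T-w\,\nu(\log(h/\pi)),\qquad
\KL(q\|r)=\log\cZ_T-w\,q(\log(h/\pi)).
\]
The data processing inequality $\KL(\nu\|r)\le\KL(q\|r)$ is therefore the claim. We also obtain $\KL(q\|r)\le w\log(1/\pi)$.

(c) The operator $K$ is a self-adjoint contraction on $L^2(r)$. If $Kf=\pm f$, then $\iint(f(x)\mp f(x'))^2\,r(\dd x)K(x,\dd x')=0$. By \eqref{eq:minor}, $f$ is constant in the first case and zero in the second. The spectral theorem gives $K^nf\to r(f)$ in $L^2(r)$. By approximation, the same holds in $L^1(r)$ for $f\in L^1(r)$. Apply this to $\dd(qK^n)/\dd r=K^n\xi$.

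(d) Generate the clock by thinning a Poisson process of rate $\kappa$. Its first point occurs after an exponential time $\tau$ that is independent of the path. Put $s=(T-\tau)^+$. The output of the round is obtained from $(\tau,y_s)$ by a Markov kernel that does not depend on the law of the input. If $s=0$, then $y_s$ is constant. If $s>0$, then $(T/s)y_s$ is the input plus independent Gaussian noise of variance $T\tau/s\ge\tau$.

We use the following contraction from the proof of Theorem~3 of \citet{chen2022}. Under the log-Sobolev inequality, convolving both $\nu$ and $r$ with $\mathcal N(0,\tau I)$ divides $\KL(\nu\|r)$ by at least $1+\tau/C_{\mathsf{LS}}$. Data processing and $\PP(\tau\ge1/\kappa)=e^{-1}$ now give, for every $\nu$,
\[
\KL(\nu K\|r)\le\E\Big[\frac1{1+\tau/C_{\mathsf{LS}}}\Big]\KL(\nu\|r)
\le\Big(1-\frac{1}{e(1+\kappa C_{\mathsf{LS}})}\Big)\KL(\nu\|r).
\]
Iterate, starting from $\KL(q\|r)\le w\log(1/\pi)$.
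\end{proof}

\subsection{Efficiency without isoperimetry}

Multimodal data have no useful log-Sobolev constant, and for them we use the second clock. Call $\lambda$ \emph{balanced} if $\lambda_s=r_s(V_s)$. By \eqref{eq:logZ}, this means $z_s\equiv1$. It is enough to keep $z_s$ within constant factors of $1$, and Appendix~\ref{app:robust} shows how to do so from pilot runs.

A \emph{correction} of CFG is a path law $N\ll Q$ under which
\[
\dd y_s=(m^w_s+v_s)\,\dd s+\dd B^N_s\qquad\text{and}\qquad y_T\sim r .
\]
Here $B^N$ is a Brownian motion, and $v$ is predictable with $\int_0^T\|v_s\|^2\dd s<\infty$ almost surely. Writing $\nu_s$ for the marginals of $N$, define the \emph{resistance} as the least cost of a correction:
\begin{equation}\label{eq:R}
\cR:=\inf_N\ \E_N\int_0^T\frac{\dd\nu_s}{\dd\mu_s}(y_s)\,\Big(\|v_s\|^2+U_s^-(y_s)\Big)\dd s .
\end{equation}

\begin{theorem}\label{thm:tour}
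Let $M$ be the number of samples emitted by one tour. Then $\E M=z_T$ and
\[
\frac{\Var(M)}{z_T^2}\le4\cR+2\Big(1-\frac1{z_T}\Big).
\]
Run $n$ independent tours and let $\widehat Y$ be chosen uniformly among all emitted samples, or arbitrarily if there are none. Then
\[
\TV\big(\mathsf{Law}(\widehat Y),r\big)\le\frac{4\cR+3}{n}.
\]
For balanced $\lambda$, the expected total number of crossings of each level is $2n$.
\end{theorem}

The sampler never computes a correction, so any correction may be used to bound its error. Let $\bar r_s$ be the law at level $s$ of the forward process started from $r$, and put $\chi_s=\dd\bar r_s/\dd r_s$. Let $C_{\mathsf P}(s)$ be the Poincar\'e constant of $r_s$.

\begin{corollary}\label{cor:R}
The resistance satisfies each of the following bounds.
\begin{enumerate}
\item[(i)] $\displaystyle\cR\le\int_0^Tz_s^{-1}\,r_s\big(\chi_s^2\,U_s^+\big)\dd s+z_T^{-1}-1$.
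\item[(ii)] $\displaystyle\cR\le\int_0^Tz_s^{-1}\Big(r_s(U_s^-)+C_{\mathsf P}(s)\Var_{r_s}(V_s)\Big)\dd s$.
\item[(iii)] If $\lambda$ is balanced and $w<1$, then $\cR\le\frac{1+w}{1-w}\,\pi^{-2w}$, for every data distribution, dimension and $T$.
\end{enumerate}
\end{corollary}

Bound (i) involves the density ratios that govern particle methods and requires no mixing. Bound (ii) involves no density ratio. It bounds an action of the kind that governs annealed Langevin sampling \citep{guo2025}. One sampler attains both, and \eqref{eq:R} allows them to be combined.

\subsection{Examples}\label{sec:examples}

A Gaussian mixture with identity covariances is a discrete distribution observed at level $T=1$. The calculations for these examples are in Appendix~\ref{app:gmm}. Tours use balanced $\lambda$.

\paragraph{Isotropic Gaussian classes:}
Let each class be $\mathcal N(\theta_k,I)$, where the means form any set of diameter $D$. Theorem~\ref{thm:main}(d) applies with $\kappa C_{\mathsf{LS}}\le w(w+1)D^2/2$. There is no dependence on $d$ and no condition on the angles between the means.

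\paragraph{Many attributes:}
\citet{li2025} exhibit non-uniform gains on the two equally likely classes $\mathcal N(0,1)$ and $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$. Take $d$ independent copies and request the second class in every coordinate, so that $\pi=2^{-d}$. Fix $w$. Then $O(d\log(d/\varepsilon))$ rounds with $\lambda=0$ reach error $\varepsilon$, and $\cR=O(d)$. In contrast, any method that returns one of $n$ unguided or CFG samples is at distance at least $1-(n+2)e^{-\Omega(d)}$ from $r$. This covers best-of-$n$, rejection sampling and importance resampling of complete trajectories.

\paragraph{An additional arbitrary attribute:}
Let $w<1$. Append to the previous example an independent block with \emph{any} law and dimension, and also request a label of that block, of prior $\pi'$. The Poincar\'e and log-Sobolev constants can now be arbitrarily large, and selection is still exponentially slow. Nevertheless $\cR=O(d\,\pi'^{-2w})$.

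\section{Analysis}\label{sec:analysis}

Throughout this section we write
\begin{equation}\label{eq:S}
W_s:=\exp\Big(\int_0^sU_u\,\dd u\Big),\qquad S_s:=Z_sW_s=e^{-\int_0^s\lambda}\,(h_s/\pi)^w .
\end{equation}
Thus $S_s$ is a function of $(s,y_s)$, and $\mu_s=S_sq_s$. For $F\ge0$, Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:marg}
\mu_s(F)=\E_{P^w}\big[W_sF(y_s)\big]=\E_Q\big[S_T\,(W_s/W_T)\,F(y_s)\big].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mart}}\label{sec:prelim}

Let $L_s(y)=\E\,e^{X_0\cdot y-s\|X_0\|^2/2}$, and define $L^c_s$ in the same way given $C=c$. These functions are positive, and smooth for $s>0$. Along the path they are the density processes of the unconditional and conditional laws with respect to Wiener measure. In particular they are continuous and start at $1$, and $Q$ is equivalent to Wiener measure.

By Bayes' rule, $h_s=\pi L_s^c/L_s$, so $\E_Qh_s^{-1}=\pi^{-1}$. Also $\E_Q\|g_s\|^2\le4\pi^{-1}\E\|X_0\|^2$. It\^o's formula gives $\dd\log L_s=m_s\cdot\dd y_s-\frac12\|m_s\|^2\dd s$, and similarly for $L^c_s$. Subtracting, under $Q$,
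\begin{equation}\label{eq:logh}
\dd\log h_s=g_s\cdot\dd B_s+\tfrac12\|g_s\|^2\dd s .
\end{equation}
This yields the equation for $h_s^{-1}$. It also shows that $Z$ is the stochastic exponential of $w\int g\cdot\dd B$. Since $0<Z_t/Z_s\le h_s^{-w}$ for $t\ge s$, this is a bounded martingale from every starting point. Girsanov's theorem produces a solution of \eqref{eq:cfg} with the stated density. It is the unique solution in law whose drift is almost surely square integrable in time. Finally, $\cZ_s=\E_{P^w}e^{\int_0^sV}=1+\int_0^s\cZ_u\,r_u(V_u)\dd u$ and $\cZ_s\le\pi^{-w}$, which gives \eqref{eq:logZ}. \qed

\subsection{Proof of Lemma~\ref{lem:reversal}}\label{sec:reversal}

\paragraph{Reversing one leg.}
For $s\ne t$, let $k_{s,t}(y,\dd y')$ be the probability that a leg from $(s,y)$ towards level $t$ arrives in $\dd y'$ without a ring. For $s<t$, \eqref{eq:S} gives the pathwise identity
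\[
S_s\,\frac{Z_t}{Z_s}\,e^{-\int_s^tU^-}=S_t\,e^{-\int_s^tU^+}.
\]
Multiply by a function of $(y_s,y_t)$ and take $\E_Q$. Condition on $y_s$ on the left, using Lemma~\ref{lem:mart}, and on $y_t$ on the right. We obtain
\begin{equation}\label{eq:dual}
\mu_s(\dd y)\,k_{s,t}(y,\dd y')=\mu_t(\dd y')\,k_{t,s}(y',\dd y).
\end{equation}

\paragraph{Reversing several legs.}
Consider a trajectory that starts at $(s_0,x_0)$, turns at $(s_1,x_1),\dots,(s_{j-1},x_{j-1})$, and then reaches level $s_j$ at $x_j$. Its probability is
\[
\prod_{i=1}^{j}k_{s_{i-1},s_i}(x_{i-1},\dd x_i)\ \prod_{i=1}^{j-1}\omega_i,
\qquad
\omega_i=\begin{cases}U^-_{s_i}(x_i)\,\dd s_i+\delta_T(\dd s_i)&\text{at a local maximum},\\
U^+_{s_i}(x_i)\,\dd s_i+\delta_0(\dd s_i)&\text{at a local minimum},\end{cases}
\]
where maxima and minima refer to the sequence $(s_i)$. Reading the sequence backwards leaves every $\omega_i$ unchanged. Apply \eqref{eq:dual} once to each leg. It follows that $\mu_{s_0}(\dd x_0)$ times this probability equals $\mu_{s_j}(\dd x_j)$ times the probability of the reversed trajectory.

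Take $s_0=s_j=T$ and sum over all trajectories with no intermediate visit to $T$. This proves that $K$ is reversible with respect to $\mu_T=z_Tr$. Excluding visits to $0$ as well proves the same for $K_0$.

\paragraph{Tours.}
Let $\gamma=\lim_nK_0^n1$ be the probability of never reaching level $0$ from level $T$. Then $K_0\gamma=\gamma$, so $r(\gamma\,(1-K_01))=0$ by reversibility. But $1-K_01>0$ almost everywhere, since the first leg can reach $0$ without a ring. Hence $\gamma=0$ almost everywhere. From any lower level, the first arrival at $T$ has an absolutely continuous law. So from any lower level the trajectory reaches $0$ almost surely, and tours are finite.

Now take $s_0=0$ and $s_j=s$, recalling that $\mu_0=\delta_0$. Sum over all trajectories that have no intermediate visit to $0$ and arrive at $s$ in a given direction. One side is the intensity of such arrivals during a tour. The other side is $\mu_s(\dd y)$ times the probability of ever reaching $0$ from $(s,y)$, starting in the opposite direction. That probability is $1$ almost everywhere. The case $s=T$ gives the emitted samples. \qed

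\subsection{An energy inequality}

Let $f$ be a bounded measurable function. Kill the trajectory when it reaches level $0$ by noising. Let $b_s(y)$ be the expected value of $f$ at the next arrival at $T$, counted as $0$ if the trajectory is killed first, when it starts by denoising from $(s,y)$. Define $a_s(y)$ in the same way when it starts by noising. Then $b_T=f$, $a_T=K_0f$ and $a_0=0$, and $b_0$ is a number.

\begin{lemma}\label{lem:energy}
If $\cR<\infty$, then $\big(r(f)-b_0\big)^2\le\cR\,\Big(\mu_T(f^2)-\mu_T\big((K_0f)^2\big)-b_0^2\Big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: denoising.} By conditioning on the first ring,
\[
e^{-\int_0^sU^-}b_s+\int_0^se^{-\int_0^uU^-}U_u^-a_u\,\dd u
\]
is a bounded $P^w$-martingale. Since $P^w$ is equivalent to Wiener measure, the martingale representation theorem applies. Thus $b_s=b_s(y_s)$ has a continuous version with
\begin{equation}\label{eq:db}
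\dd b_s=\beta_s\cdot\dd B^w_s+U_s^-(b_s-a_s)\,\dd s
\end{equation}
for a predictable process $\beta$.

For almost every $s$, $\beta_s$ is a function of $y_s$. Indeed, $\int_s^{s+\epsilon}\beta_u\dd u$ is the covariation of $b$ and $y$ on $[s,s+\epsilon]$, so it is determined by $(y_u)_{u\ge s}$. By Lebesgue differentiation the same holds for $\beta_s$, for almost every $s$. A variable determined both by the past and by the future of a Markov process is almost surely a function of the present.

Apply It\^o's formula to $W_sb_s^2$ and use \eqref{eq:marg}:
\begin{equation}\label{eq:forward}
\mu_T(f^2)-b_0^2=\int_0^T\mu_s\Big(\|\beta\|^2+2U^-b(b-a)+Ub^2\Big)\dd s .
\end{equation}
Here the local martingale is removed by localization. This is justified because $a$ and $b$ are bounded, $W_s\le e^\Lambda W_T$, and $\E_{P^w}W_T=z_T<\infty$. Moreover $|U|\le U+2\lambda$ gives $\int_0^TW|U|\le(1+2\Lambda e^\Lambda)W_T$.

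\emph{Step 2: noising.} Under the finite measure $S_TQ$, the path read from $T$ down to $0$ is the forward process. As in Step~1, $a_s+\int_s^TU^+(b-a)\,\dd u$ is a local martingale in this direction of time. The weight $W_s/W_T$ is at most $e^\Lambda$, and $\int_0^T(W_s/W_T)|U_s|\dd s\le1+2\Lambda e^\Lambda$. Apply It\^o's formula to $(W_s/W_T)a_s^2$ in reversed time and drop the nonnegative quadratic variation term. Using \eqref{eq:marg} and $a_0=0$,
\begin{equation}\label{eq:backward}
-\mu_T\big((K_0f)^2\big)\ge\int_0^T\mu_s\Big(2U^+a(a-b)-Ua^2\Big)\dd s .
\end{equation}
Since $U=U^+-U^-$, we have
\[
2U^-b(b-a)+Ub^2+2U^+a(a-b)-Ua^2=|U|\,(a-b)^2 .
\]
Adding \eqref{eq:forward} and \eqref{eq:backward} therefore gives
\begin{equation}\label{eq:energy}
\int_0^T\mu_s\Big(\|\beta\|^2+|U|(a-b)^2\Big)\dd s\le\mu_T(f^2)-\mu_T\big((K_0f)^2\big)-b_0^2 .
\end{equation}

\emph{Step 3: following a correction.} Let $N$ be a correction of finite cost and put $\psi_s=\dd\nu_s/\dd\mu_s$. By the Cauchy--Schwarz inequality,
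\begin{align*}
&\Big(\E_N\int_0^T\big(|\beta\cdot v|+U^-|b-a|\big)\dd s\Big)^2\\
&\qquad\le\E_N\int_0^T\psi\,\big(\|v\|^2+U^-\big)\dd s\ \cdot\ \E_N\int_0^T\psi^{-1}\big(\|\beta\|^2+U^-(a-b)^2\big)\dd s .
\end{align*}
The first factor is the cost of $N$. In the second, the integrand is a function of $(s,y_s)$, so this factor is at most the left side of \eqref{eq:energy}.

Since $N\ll P^w$, equation \eqref{eq:db} also holds under $N$, with $\dd B^w=v\,\dd s+\dd B^N$. The process $b$ is bounded and its drift is integrable by the last display. Taking expectations,
\[
r(f)-b_0=\E_N\int_0^T\big(\beta\cdot v+U^-(b-a)\big)\dd s .
\]
Combine the last two displays and take the infimum over $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tour}}

Write $z=z_T$. The value of $\E M$ and the number of crossings are given by Lemma~\ref{lem:reversal}. We may assume $\cR<\infty$.

\paragraph{Variance.}
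Apply Lemma~\ref{lem:energy} to $f_k=\sum_{j=0}^{k-1}K_0^j1$. This is the expected number of remaining emissions of the tour, including the current one and capped at $k$. Therefore $b_0=\E\min(M,k)\uparrow z$. By Lemma~\ref{lem:reversal} and the Markov property,
\[
F_k:=\mu_T(f_k)=\E\sum_{i=1}^M\min(M-i+1,k)\ \uparrow\ F:=\tfrac12\E[M(M+1)] .
\]
Since $K_0f_k\ge f_k-1\ge0$, we have $f_k^2-(K_0f_k)^2\le2f_k-1$. Lemma~\ref{lem:energy} gives
\[
(F_k/z-b_0)^2\le\cR\,(2F_k-z-b_0^2).
\]
The left side is quadratic in $F_k$ and the right side is linear, so $F<\infty$. Put $\varsigma^2=\Var(M)=2F-z-z^2$ and let $k\to\infty$. We get
\[
\varsigma^2-z^2+z\le2z\varsigma\sqrt{\cR}\le\tfrac12\varsigma^2+2z^2\cR ,
\]
which is the variance bound. In particular $\E M^2\le(4\cR+3)z^2$.

\paragraph{Total variation.}
Fix a Borel set $E$. Let $\bar M$ and $\bar M_E$ be the numbers of emissions, in total and in $E$, divided by $nz$. Their means are $1$ and $r(E)$. Using $1/x\ge2-x$ for $x>0$,
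\[
\PP(\widehat Y\in E)\ge\E\big[\bar M_E/\bar M;\ \bar M>0\big]\ge\E\big[\bar M_E(2-\bar M)\big]=r(E)-\Cov(\bar M_E,\bar M).
\]
The tours are independent, so the covariance is at most $\E M^2/(nz^2)\le(4\cR+3)/n$. Take the supremum over $E$. \qed

\subsection{Proof of Corollary~\ref{cor:R}}

\paragraph{Bound (i).}
Take $N=z_T^{-1}S_TQ=z_T^{-1}W_TP^w$. Its marginals are $\bar r_s$, so $\psi_s=\chi_s/z_s$. Its density process with respect to $P^w$ is $W_s\psi_s(y_s)$. This positive martingale is the stochastic exponential of some $\int v\cdot\dd B^w$, so $N$ is a correction with drift $v$. The process $\Xi_s=1/\psi_s(y_s)$ satisfies
\[
\dd\Xi_s=U_s\Xi_s\,\dd s-\Xi_sv_s\cdot\dd B^N_s,\qquad\Xi_0=1,\quad\Xi_T=z_T .
\]
We have $\E_N\int|U|<\infty$, because $\dd N/\dd Q$ is bounded. It\^o's formula for the bounded process $(\Xi_s+\epsilon)^{-1}$ gives
\[
\E_N\int_0^T\Big(\frac{\Xi^2\|v\|^2}{(\Xi+\epsilon)^3}+\frac{\Xi\,U^-}{(\Xi+\epsilon)^2}\Big)\dd s
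=\E_N\int_0^T\frac{\Xi\,U^+}{(\Xi+\epsilon)^2}\,\dd s+\frac1{z_T+\epsilon}-\frac1{1+\epsilon}.
\]
Let $\epsilon\downarrow0$. By monotone convergence, the cost of $N$ equals the right side of (i).

\paragraph{Bound (ii).}
We construct a correction with marginals $r_s$. Assume that $\mathcal A:=\int_0^Tz_s^{-1}C_{\mathsf P}(s)\Var_{r_s}(V_s)\dd s$ is finite. For a smooth compactly supported $\varphi$, It\^o's formula and \eqref{eq:marg} give
\[
\frac{\dd}{\dd s}r_s(\varphi)=r_s\big(m^w_s\cdot\nabla\varphi+\tfrac12\Delta\varphi\big)+\Cov_{r_s}(V_s,\varphi).
\]
For space-time test functions, the Poincar\'e inequality implies
\[
\Big|\int_0^T\Cov_{r_s}(V_s,\varphi_s)\dd s\Big|^2\le\mathcal A\int_0^Tz_s\,r_s(\|\nabla\varphi_s\|^2)\dd s .
\]
By the Riesz representation theorem, there is a vector field $v$ such that $\int z_s^{-1}r_s(\|v_s\|^2)\dd s\le\mathcal A$ and $\int\Cov_{r_s}(V_s,\varphi_s)\dd s=\int r_s(v_s\cdot\nabla\varphi_s)\dd s$. Thus $(r_s)$ is a weakly continuous solution of the Fokker--Planck equation with drift $m^w+v$. This drift lies in $L^2(r_s\dd s)$, since $r_s\le\pi^{-w}q_s$ and $z_s$ is bounded.

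The superposition principle \citep[Theorem~2.5]{trevisan2016} states that such a solution, with drift in $L^1(r_s\dd s)$, is the family of marginals of a weak solution $N$ of the corresponding SDE. The drift is almost surely square integrable in time. Hence $N$ is absolutely continuous with respect to Wiener measure \citep[Chapter~7]{liptser2001}, and so with respect to $Q$. This correction has $\psi_s=1/z_s$, which proves (ii).

\paragraph{Bound (iii).}
Using $h_T\le1$ and $1\le\cZ_s\le\cZ_T$,
\begin{equation}\label{eq:chi}
\chi_s^2\,\frac{\dd r_s}{\dd q_s}=\frac{\cZ_s}{\cZ_T^2}\,\frac{\big(\E_Q[(h_T/\pi)^w\,|\,y_s]\big)^2}{(h_s/\pi)^w}\le\pi^{-2w}(\pi/h_s)^w .
\end{equation}
For $w<1$, the process $(\pi/h_s)^w$ is a concave function of the reciprocal martingale. It starts at $1$, is positive, and has drift $-\frac{1-w}{1+w}(\pi/h_s)^wV_s$. Hence $\E_Q\int_0^T(\pi/h_s)^wV_s\,\dd s\le\frac{1+w}{1-w}$. Insert this into (i), using $U^+\le V$. \qed

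\subsection{Proof of Proposition~\ref{prop:onepass}}

Let $P$ be the law of the adaptively guided path on $[0,\infty)$. It exists because the drift is bounded. By \eqref{eq:logh}, $\E_P\int_0^s(w_u+\frac12)\|g_u\|^2\dd u=\E_P\log(h_s/\pi)\le\log(1/\pi)$. Therefore
\begin{equation}\label{eq:KLbound}
\KL(P\|Q)=\frac12\E_P\int_0^\infty w_s^2\|g_s\|^2\dd s\le\frac{\bar w}2\log(1/\pi).
\end{equation}
Let $x_i$ be the atoms, $h^{(i)}=\PP(C=c\,|\,X_0=x_i)$ and $E_i=\{y_s/s\to x_i\}$. Under $Q$, and hence under $P$, exactly one $E_i$ occurs, and $h_s\to h^{(i)}$ on $E_i$.

The process $h_s^{-1}$ is bounded, and under $P$ it has drift $-w_sh_s^{-1}\|g_s\|^2$. Since the rule is active, $\sum_iP(E_i)/h^{(i)}<\sum_iQ(E_i)/h^{(i)}$. The two probability vectors differ, so $P(E_j)>Q(E_j)$ for some $j$.

Now perturb the data. At each atom other than $x_j$, shift the mass of the classes other than $c$ by a small distance $\epsilon>0$. This changes neither $\pi$ nor $Q$. The new classifier probability $h^\epsilon_s$ tends to $h^{(j)}<1$ on $E_j$, and to $1$ on every other $E_i$. Let $P^\epsilon$ be the new guided law.

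Along a fixed path and on a bounded interval, the history converges uniformly as $\epsilon\to0$. By continuity of the rule and Girsanov's theorem, $P^\epsilon\to P$ in total variation on each bounded interval. The bound \eqref{eq:KLbound} also holds for $P^\epsilon$, so the densities $\dd P^\epsilon/\dd Q$ are uniformly integrable. Approximating $E_j$ under $Q$ by events of bounded horizon gives $P^\epsilon(E_j)\to P(E_j)$.

Fix $\epsilon$ with $P^\epsilon(E_j)>Q(E_j)$. Then
\[
\limsup_{T\to\infty}\E_{P^\epsilon}\log h^\epsilon_T\le P^\epsilon(E_j)\log h^{(j)}<Q(E_j)\log h^{(j)}=\lim_{T\to\infty}\E_Q\log h^\epsilon_T .
\]
The first step is Fatou's lemma. The last step uses uniform integrability, which follows from $\E_Q(h_T^\epsilon)^{-1}=\pi^{-1}$. \qed

\section{Discussion}\label{sec:discussion}

The martingale behind the reciprocal guarantee of \citet{li2025} also identifies the forward process that CFG reverses. Started where that process stops, CFG improves the whole distribution of the classifier probability, and repeated use converges to the tilted law.

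The results have limits. The exact statements concern true scores and continuous time, and Appendix~\ref{app:robust} gives only an additive error bound otherwise. Our logarithmic metric is the one proposed by Li and Jiao; we make no claim about the full Inception Score, which pools all classes. We report no experiments, and we do not know how large $\cR$ is for image models. The quantity it controls, $\E M^2/(\E M)^2$, can be estimated by counting emissions, so this can be tested directly.

\appendix

\section{Discretization and robustness analysis}\label{app:robust}

The bounds in this appendix are not optimized. Suppose the sampler uses bounded predictable approximations $\widehat m^w$ and $\widehat V$ that depend only on the current tour. Along one \emph{exact} tour, let $e_1^2$ be the expected integral of $\|\widehat m^w-m^w\|^2$ over the denoising legs. Let $e_2$ be the expected integral of $|\widehat V-V|$ over all legs.

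\begin{proposition}
With these approximations, the total variation error in Theorem~\ref{thm:tour} increases by at most $\frac12\sqrt n\,e_1+n\,e_2$.
\end{proposition}

\begin{proof}
Generate the clocks by thinning a planar Poisson process. Stop each sampler at the first point that is accepted by exactly one of the true and approximate rates, evaluated along its own path. The exact sampler is stopped with probability at most $ne_2$. The two stopped samplers differ only in their drifts. By Girsanov's theorem, the relative entropy of the exact one with respect to the approximate one is at most $ne_1^2/2$. Apply Pinsker's inequality to the event that the sampler finishes without being stopped and outputs a point of a given set.
\end{proof}

\paragraph{Score errors.}
If the approximations are functions of $(s,y)$, Lemma~\ref{lem:reversal} gives
\[
e_1^2=\int_0^Tz_s\,r_s\big(\|\widehat m^w-m^w\|^2\big)\dd s,\qquad e_2=2\int_0^Tz_s\,r_s\big(|\widehat V-V|\big)\dd s .
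\]
Since $r_s\le\pi^{-w}q_s$, these are controlled by errors on the conditional training distribution, at the price of a factor $\pi^{-w}$.

\paragraph{Discretization.}
Suppose $\|X_0\|\le R$ and put $L=(1+2w)R$. Then $\|m^w\|\le L$ and $V\le L^2$. Assume $z_s\le6$ and $\lambda\le3L^2$. Choose $\eta\le L^{-2}$ with $T/\eta$ an integer. Evaluate the denoisers at every turn and at every level in $\eta\mathbb{Z}$, and hold $m^w$ and $V$ fixed in between. This process can be simulated exactly.

By Lemma~\ref{lem:reversal}, the evaluation points of an exact tour have intensity at most $6\,r_s(\dd y)\,(2\sum_j\delta_{j\eta}(\dd s)+3L^2\dd s)$. Their expected number is $O(T/\eta)$. The posterior covariance formulas $\nabla m_s=\Cov(X_0\,|\,y_s)$ and $\partial_sm_s=-\frac12\Cov(X_0,\|X_0\|^2\,|\,y_s)$, and their analogues for $m^c$, bound the increments by
\[
\|\Delta m^w\|\le L\big(R\|\Delta y\|+R^2|\Delta s|\big),\qquad|\Delta V|\le L^2\big(R\|\Delta y\|+R^2|\Delta s|\big).
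\]
After denoising for a time $u\le\eta$, we have $\E\|\Delta y\|^2=O(d\eta)$. After noising from $(s,y)$ for a time $u\le\min(\eta,s)$, we have $\E\|\Delta y\|\le u\|y\|/s+\sqrt{du}$. Since $\nabla\log r_s=m^w_s-y/s$, integration by parts gives $r_s(\|y\|)\le\sqrt{ds}+Ls$. So the noising displacement averages to $O(\sqrt{d\eta})$. Summing over evaluation points,
\[
e_1^2=O(TL^2R^2d\,\eta),\qquad e_2=O\big(TL^2R\sqrt{d\eta}\big).
\]
An inverse polynomial step size therefore suffices.

\paragraph{Choosing $\lambda$.}
Suppose $V\le\kappa$, with $\kappa T$ an integer. Suppose also that $\cR\le\bar\cR$ for every horizon up to $T$ and every $\lambda$ with $z_s\in[1/6,6]$. Corollary~\ref{cor:R} supplies such bounds, because $U^+\le V$, $U^-\le\lambda$ and $\Lambda\le w\log(1/\pi)+\log6$.

We define $\lambda$ on successive cells $[j/\kappa,(j+1)/\kappa]$, keeping $z\in[1/2,2]$ at their endpoints. First set $\lambda=0$ on the new cell. Since $(\log z)'\le\kappa$, we have $z\in[1/2,2e]$ there. Run $n$ tours with horizon $(j+1)/\kappa$ and let $\widehat z$ be the mean number of emissions. By Theorem~\ref{thm:tour} and Chebyshev's inequality, $\widehat z$ is within a factor $2$ of $z_{(j+1)/\kappa}$, except with probability $(16\bar\cR+8)/n$.

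Now reset $\lambda=\kappa(\log\widehat z)^+$ on the cell. The endpoint value returns to $[1/2,2]$, and on the cell we have $z\in[1/(2e),2e]$ and $\lambda\le3\kappa$. Thus $O(\kappa T(\bar\cR+1)/\delta)$ tours per cell give $z_s\in[1/6,6]$ at all levels, with probability at least $1-\delta$.

\section{Calculations for Gaussian mixtures}\label{app:gmm}

We use three standard facts \citep{bakry2014}. A density $e^{-\Phi}$ with $\nabla^2\Phi\succeq aI$ has log-Sobolev constant at most $1/a$. Perturbing $\Phi$ by a function of oscillation $b$ multiplies this constant by at most $e^b$. The constant is preserved under products and bounds the Poincar\'e constant.

\paragraph{Isotropic Gaussian classes.}
Here $q=\mathcal N(\theta_c,I)$, and $h$ is a softmax of affine functions, hence log-concave. So $C_{\mathsf{LS}}\le1$. Also $\|g_s\|=\|\theta_c-m_s\|\le D$.

\paragraph{Many attributes.}
All the laws are products, and $V$ is a sum over coordinates. In one coordinate, for $0<s\le1$,
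\[
q_s(y)\propto e^{-y^2/(2s)}\cosh y,\qquad h_s(y)=\frac{\cosh y}{e^{s/2}+\cosh y}\in\Big[\frac13,1\Big],\qquad g_s(y)=(1-h_s(y))\tanh y .
\]
The function $y^2/(2s)-\log\cosh y-\frac14\cos y$ has second derivative at least $\tanh^2y+\frac14\cos y\ge\frac18$. So every $r_s$ has log-Sobolev and Poincar\'e constants at most $8\sqrt e\,3^w$, in any dimension. In dimension $d$ we have $V=O(d)$, and $\Var_{r_s}(V_s)=O(d)$ by independence. Theorem~\ref{thm:main}(d) and Corollary~\ref{cor:R}(ii) give the two upper bounds.

For the lower bound, work first in one coordinate. Since $h$ is not constant, $q\ne r$. By \eqref{eq:Z}, the CFG output law $\rho$ satisfies
\[
\frac{\dd\rho}{\dd r}(y)=\cZ_1\,\E_Q\big[e^{-\int_0^1V}\,\big|\,y_1=y\big].
\]
Because $g_s$ is bounded and vanishes at infinity, this tends to $\cZ_1>1$ as $y\to\infty$. Hence $\rho\ne r$. In dimension $d$, Hoeffding's inequality then gives a set of $r$-probability at least $1-2e^{-\Omega(d)}$ that has probability at most $e^{-\Omega(d)}$ under both $q$ and $\rho$. A union bound over the $n$ candidates proves the claim.

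\paragraph{An additional arbitrary attribute.}
Use a product correction: that of Corollary~\ref{cor:R}(ii) on the first block, and that of Corollary~\ref{cor:R}(i) on the second. Then $\dd\nu_s/\dd\mu_s$ equals the ratio $\chi_s$ of the second block, and $U^-$ is at most the sum of its counterparts in the two blocks. By independence, the cost is at most $\sup_sr_s(\chi_s^2)$ times the cost of the first correction, plus the cost of the second. By \eqref{eq:chi}, Jensen's inequality and Lemma~\ref{lem:mart}, $r_s(\chi_s^2)\le\pi'^{-2w}$. The proof of Corollary~\ref{cor:R}(iii) bounds the second cost. Hence
\[
\cR\le\pi'^{-2w}\Big(O(d)+\frac{1+w}{1-w}\Big).
\]

\end{document}
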